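# A Learning Algorithm to Revise Past Reactions a Few at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract* — When a robot updates its rule for passing people, some past encounters would now receive the opposite reaction. We ask what it costs to allow only $c$ such revisions per iteration. We consider deterministic learners that use monotone rules, a finite class of monotone concepts, and arbitrary sequences of distinct encounters with $\Delta$ deviations. If two concepts disagree on an infinite chain, as thresholds on an interval do, the optimal number of errors per deviation is exactly $2+1/(c-1)$ for $c>1$, and is infinite for $c\le1$. For the $M+1$ thresholds on $M$ sections, it is exponential in $M$ for $c<1$, between $M-2$ and $M+1$ for $c=1$, and bounded in $M$ for $c>1$. The expanded dual expert algorithm of Young and Zhang, with its square root replaced by doubling, operates at the critical value $c=1$. At $c=2$ our algorithm makes at most $3\Delta+O(\sqrt{\Delta\ln M}+\ln M)$ errors.**

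## I. Introduction

A person who has passed a robot in a hallway expects the same reaction from the same spot next time. Learning must sometimes break this expectation, because a moving boundary between left and right sweeps over the sites of earlier encounters. A predictable robot should take back only a few past reactions at once.

Young and Zhang [1] proposed the expanded dual expert algorithm (EDEA) to learn such a boundary while balancing consistency against adaptiveness. With $M$ sections and $\Delta$ deviations, their error bound is $(M+1)\Delta+M$. They measure consistency by counting switches, and later work quantifies consistency and adaptiveness with Markov chains [2].

The product $M\Delta$ is unusual. Weighted voting [3] over a class $H$ can achieve $2\Delta+O(\sqrt{\Delta\ln|H|}+\ln|H|)$ errors, and the coefficient 2 is optimal for deterministic learners [4], [5]. But one update of a weighted vote can reverse arbitrarily many past reactions. We observe that the EDEA, apart from its square root, can be run with one reversal per iteration. This raises the question of whether the product is the price of that restraint, and of how many reversals remove it.

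Related restrictions have been studied. Expert algorithms can pay for movement in a fixed metric [6] or limit their number of switches [7]. Disagreement between successive classifiers is known as churn [8]. A limit on changes to earlier decisions is known as bounded recourse in clustering and matching [9], [10]. In our problem the distance between two rules grows with the data, and each error made on the way to a better rule lengthens the way. We know of no earlier mistake bounds for this restriction. The transition we find resembles the effect of slightly faster processors in scheduling [11].

This paper gives an algorithm for every revision rate and every partial order, so several parameters are allowed. It also gives lower bounds, which match exactly in the coefficient of $\Delta$ when two concepts disagree on an infinite chain. The algorithm uses Blackwell's approachability principle [12] with exponential weights [13], a priority rule like max-weight scheduling [14], and weight sharing [15] for drift.

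Section II gives the model and the main result. Section III places the EDEA in the model. Section IV presents the new algorithm, Section V proves the lower bounds, and Section VI concludes.

## II. Background

Let $X$ be a set of possible encounters with a strict partial order $\prec$. A *rule* is a map $h:X\to\{1,2\}$ that is monotone, meaning that $x\prec z$ implies $h(x)\le h(z)$. The *concepts* form a finite set $H$ of at least two rules.

At iteration $t$ a deterministic learner holds a rule $h_t$, which need not belong to $H$. The environment presents an encounter $x_t$, distinct from the earlier ones, and an output $y_t\in\{1,2\}$. An *error* occurs if $h_t(x_t)\ne y_t$, and a *deviation* from $g\in H$ occurs if $g(x_t)\neq y_t$. Let $E$ and $\Delta(g)$ count these events, and let $\Delta=\min_g\Delta(g)$.

The *label* of a past encounter is the value that the current rule gives it. The update from $h_t$ to $h_{t+1}$ makes one *revision* for each $s\le t$ with $h_{t+1}(x_s)\ne h_t(x_s)$. For real $c>0$, a learner is *$c$-consistent* if any $k$ consecutive updates make at most $\lceil ck\rceil$ revisions in total.

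The *price* of $c$-consistency is the infimum of the numbers $A$ for which some $c$-consistent learner and some constant $A_0$ satisfy $E\le A\Delta+A_0$ on every sequence. It is infinite if there is no such $A$.

In the *continuous hallway*, $X=[0,1]$ and $H$ consists of thresholds at distinct positions. In the *sectioned hallway* of [1], $X=\{1,\dots,M\}\times\mathbb N$ is ordered by its first coordinate, the section. Its concepts are $g_0,\dots,g_M$, where $g_m$ equals 1 exactly on sections $1,\dots,m$. Encounters in one section are incomparable, so a section can be converted gradually.

Define
$$\varphi(k)=\sum_{i=1}^{k}c^{-i},\qquad\text{so that}\qquad c\,\varphi(k+1)=1+\varphi(k).\tag{1}$$
For $c>1$ this includes $\varphi(\infty)=1/(c-1)$.

*Theorem 2.1:* (a) Suppose two concepts disagree at every point of some infinite chain in $X$. Then the price of $c$-consistency is
$$2+\frac1{c-1}\quad\text{if }c>1,\qquad\qquad\infty\quad\text{if }c\le1.$$

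(b) In the sectioned hallway with $M\ge3$, for every $c>0$ the price lies between
$$\max\{\varphi(M-2),\ 2+\varphi(\lfloor M/2\rfloor-1)\}\qquad\text{and}\qquad 2+\varphi(M-1).$$

Part (a) covers the continuous hallway. In part (b), for fixed $c$ and growing $M$, the price is $\Theta(c^{-M})$ if $c<1$ and tends to $2+1/(c-1)$ if $c>1$. At $c=1$ the bounds are $M-2$ and $M+1$, and the upper one is the coefficient in [1]. That paper excludes $g_0$ and $g_M$. Doing so replaces $M$ by $M-2$ in our lower bounds, since the environment can use the interior sections alone.

## III. Expanded Dual Expert Algorithm

Write the weights of the EDEA in section $i$ as $W_1^i=2^{-u_i}$ and $W_2^i=2^{-v_i}$, with $u_i=v_i=1$ initially, and let $D_i=v_i-u_i$. In section $n$ it selects 1 if $D_n>0$, selects 2 if $D_n<0$, and may select either in a tie. With $f(u)=\max\{u-1,u/2\}$, its updates are as follows.

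| Selection | Output 1, for all $i\le n$ | Output 2, for all $i\ge n$ |
|---|---|---|
| 1 | $u_i\leftarrow f(u_i)$ | $u_i\leftarrow u_i+1$ |
| 2 | $v_i\leftarrow v_i+1$ | $v_i\leftarrow f(v_i)$ |

The branch $u/2$ is the square root, which caps the weights at 1. The *uncapped EDEA* uses $f(u)=u-1$ and selects 1 in ties.

### A. Consistency Analysis

*Proposition 3.1:* The selections of the uncapped EDEA are those of a 1-consistent learner in the sectioned hallway.

*Proof:* Let $n_s$ be the section of $x_s$. Without the cap, $D_i$ equals
$$S_i=\#\{s:n_s\ge i,\ y_s=1\}-\#\{s:n_s\le i,\ y_s=2\},$$
which is nonincreasing in $i$. If $Y$ outputs so far equal 1, then
$$Y-\#\{s:n_s\le i\}\ \le\ S_i\ \le\ Y-\#\{s:n_s<i\}.$$
We maintain monotone labels of which exactly $Y$ equal 1. A label 1 in a section above $i$ then implies $S_i>0$, and a label 2 in a section below $i$ implies $S_i<0$. So the labels, together with the selections on new encounters, form a rule.

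Each new encounter is labeled with its selection. If the selection is correct, the number of labels 1 still equals $Y$. After an error it is off by one, which is repaired by revising a lowest label 2 or a highest label 1. ■

### B. Effect of the Square Root

We do not claim Proposition 3.1 for the original EDEA. Under the following conditions, however, the square root affects only finitely many selections.

*Proposition 3.2:* Let the pairs $(n_t,y_t)$ be independent and identically distributed, with all $2M$ pairs possible. Suppose that the numbers
$$\mu_i=P(n_t\ge i,\ y_t=1)-P(n_t\le i,\ y_t=2)$$
are nonzero and that $\mu_1>0>\mu_M$. Then almost surely, from some time on, both versions of the EDEA select 1 exactly in the sections with $\mu_i>0$.

*Proof:* For the uncapped version this is the strong law of large numbers. In the original version all $u_i,v_i$ stay positive, $u_i$ stays nondecreasing in $i$, and $v_i$ stays nonincreasing in $i$. By symmetry it suffices to treat a section with $\mu_i>0$, so $i<M$.

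The quantity $w=\max\{u_i,v_i\}$ never decreases. Indeed, $u_i$ falls only when 1 is selected at some $n\ge i$, and then $D_i\ge D_n\ge0$. The case of $v_i$ is symmetric.

Each increment of $D_i$ is at least that of $S_i$, except when $u_i$ is halved from a value below 2. Just after such a step, and at time 0, we have $D_i\ge w-1$. Taking the last such time $s\le t$ gives
$$D_i(t)\ge w(s)-1+S_i(t)-S_i(s).\tag{2}$$

Call $t$ *good* if $S_i$ is at its running maximum and $S_M$ is at its running minimum. At a good time, $D_i\ge0\ge D_M$ by (2) and its mirror image. Suppose the next pairs are $(i,1),(M,2),(M,1)$. The first two give $D_i>0>D_M$, and the third is an error that raises $w=v_i$ by one.

Extend the sequence of pairs to negative times. By the strong law there is a $k$ such that, with positive probability, all backward sums of the increments of $S_i$ and of $-S_M$ from a given time are at least $-k$. Appending $k$ pairs $(i,1)$ and $k$ pairs $(M,2)$ makes all backward sums nonnegative. By the ergodic theorem, good times followed by the three pairs above therefore have positive lower density.

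Thus $w(s)\ge\epsilon s-o(s)$ for some $\epsilon>0$. Also $\max_{s\le t}|S_i(s)-\mu_is|=o(t)$. Now (2) gives $D_i(t)\ge\min\{\epsilon,\mu_i\}t-o(t)$. ■

This limit balances the two kinds of error, as does Kac's threshold learner [16]. It need not be the true boundary. With ten equally likely sections, $m=7$, and deviation probability $0.3$, we get $\mu_6=0.05$ and $\mu_7=-0.05$, so the EDEA settles on $m=6$.

## IV. Urgent Revision Algorithm

The Urgent Revision Algorithm (URA) applies in either of two settings.

- **Finite $M$ and any $c>0$.** There is a map $n:X\to\{1,\dots,M\}$ such that $x\prec z$ implies $n(x)<n(z)$. Put $d(x,1)=n(x)-1$ and $d(x,2)=M-n(x)$.
- **Any $X$ and $c>1$.** Put $M=\infty$ and $d(x,a)=\infty$.

In both settings let
$$\gamma=2+\varphi(M-1)=1+c\,\varphi(M),\qquad R=\frac{3\gamma}{\min\{c,1\}}.$$

A past encounter $s$ with label $a$ *forces* $x$ if $a=2$ and $s\prec x$, or if $a=1$ and $x\prec s$. A rule that keeps this label must select $a$ at $x$. The *backlog* against a concept $g$ is
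$$B(g)=\sum_{s\ \text{past},\ a(s)\ne g(s)}\varphi\big(d(s,a(s))\big),$$
where $a(s)$ is the label of $s$. It accounts for the future errors that wrong labels can force.

The URA keeps a probability vector $\pi$ on $H$. Let $p(x,a)=\pi\{g:g(x)\ne a\}$ be the vote against $a$ at $x$. The *majority* at $x$ is 1 if $p(x,1)\le1/2$, and 2 otherwise. Writing $p=p(x,a)$ and $d=d(x,a)$, define
$$U(x,a)=p\,\varphi(d)-(1-p)\,\varphi(M),\qquad U^+(x,a)=p\,\varphi(d+1)-(1-p)\,\varphi(M).$$
The *urgency* of a past encounter $s$ is $U(s,a(s))$. If $s$ forces $x$ with label $a$, then $p(x,a)\le p(s,a)$ and $d(x,a)+1\le d(s,a)$. Also $d+1\le M$ always. Hence
$$U(x,a)\le U^+(x,a)\le\begin{cases}U(s,a)&\text{if $s$ forces $x$ with label $a$},\\ 0&\text{if }p(x,a)\le1/2.\end{cases}\tag{3}$$

The algorithm runs in stages, each ending with an error. It has a learning rate $\eta>0$ and a sharing rate $\alpha\in[0,1)$ with $\alpha\le\eta$.

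**Algorithm 1** Urgent Revision Algorithm

Start with $\pi$ uniform. In stage $j=1,2,\dots$:

1. Repeat up to $b_j=\lfloor cj\rfloor-\lfloor c(j-1)\rfloor$ times, stopping if no urgency is positive: among the past encounters of largest urgency, revise one that no other past encounter forces.
2. Form the rule $h$. On a past encounter it equals the label. On a new encounter it equals the forced value if there is one, and the majority otherwise.
3. Use $h$ until an error occurs, say with selection $a$ at $x$.
4. For each $g\in H$, let $\beta_j(g)$ be the change in $B(g)$ made by line 1, and set
$$r_j(g)=\beta_j(g)+\begin{cases}1+\varphi(d(x,a))&\text{if }g(x)\ne a,\\ 1-\gamma&\text{if }g(x)=a.\end{cases}$$
5. With $Z_j=\sum_g\pi(g)e^{\eta r_j(g)/R}$, set $\pi(g)\leftarrow(1-\alpha)\,\pi(g)e^{\eta r_j(g)/R}/Z_j+\alpha/|H|$.

The main departure from weighted majority is the term $\beta_j$. A concept gains weight when the learner's own revisions move away from it. In the sectioned hallway the URA needs only the weights and the number of labels of each kind in each section.

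*Claim 4.1:* Line 1 can be carried out and keeps the labels monotone, and line 2 defines a rule.

*Proof:* Assume the labels are monotone. A past encounter that forces another has the same label and, by (3), at least the same urgency. Following such links from an encounter of largest urgency ends at an unforced one of largest urgency. Revising an unforced encounter preserves monotonicity.

Monotone labels cannot force a new encounter both ways. Suppose $x\prec z$, $h(x)=2$ and $h(z)=1$. If $h(x)$ is a label or a forced value, some past $s\preceq x$ has label 2, which gives $h(z)=2$. Symmetrically, $h(z)$ is neither a label nor a forced value. So both are majorities, which is impossible because $p(\cdot,1)$ is nondecreasing. The labels added in line 3 are values of $h$, so they too are monotone. ■

### A. Performance Analysis

Let $\pi_j$ be the weights in stage $j$. Let $\Lambda_j$ be the largest urgency left after line 1, or 0 if none is positive. The first claim says that the revisions made before an error pay for that error, on average over the concepts.

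*Claim 4.2:* In every completed stage, $|r_j(g)|\le R$ for all $g$, and
$$\sum_g\pi_j(g)\,r_j(g)\le(c-b_j)\Lambda_j.$$

*Proof:* We have $|\beta_j(g)|\le(c+1)\varphi(M-1)\le2\gamma$. The other term of $r_j(g)$ has absolute value at most $\gamma-1$. This gives the first bound.

Revising $s$ from label $a$ lowers $B(g)$ by $\varphi(d(s,a))$ if $g(s)\ne a$. Otherwise it raises $B(g)$ by at most $\varphi(M)$. So it lowers the average backlog by at least $U(s,a)$.

Positive urgency requires $p(s,a)>1/2$, so a revised encounter is left with nonpositive urgency. If $\Lambda_j>0$, an encounter of urgency $\Lambda_j$ was therefore passed over throughout line 1. All $b_j$ revisions were then made, each at urgency at least $\Lambda_j$. Whether or not $\Lambda_j>0$, the average of $\beta_j$ is at most $-b_j\Lambda_j$.

By (1), the other term of $r_j$ has average $c\,U^+(x,a)$. The selection $a$ is either forced or the majority, so (3) gives $U^+(x,a)\le\Lambda_j$. ■

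For integer $c$ the right side of Claim 4.2 is zero. For other $c$ its values nearly cancel over time.

*Claim 4.3:* Consider $T$ consecutive completed stages that start with $\pi$ uniform and use fixed $\eta$ and $\alpha$. Assign a concept $g^{(j)}$ to each stage, with at most $K$ changes. Then
$$\sum_j r_j(g^{(j)})\le R\left(1+3\eta T+\frac{(K+1)\ln|H|+K\ln(1/\alpha)-T\ln(1-\alpha)}{\eta}\right).$$
If $\alpha=0$, we require $K=0$ and omit $K\ln(1/\alpha)$.

*Proof:* By (3), the encounters added in stage $j$ have urgency at most $\Lambda_j$ under $\pi_j$. Line 5 gives
$$\pi_{j+1}\ge(1-\alpha)e^{-2\eta}\pi_j\ge(1-3\eta)\pi_j,$$
so each vote changes by at most $3\eta$. Each urgency then changes by at most $6\eta\varphi(M)\le2\eta R$. Revisions create no positive urgency, so $\Lambda_{j+1}\le\Lambda_j+2\eta R$.

Put $e_j=1-(cj-\lfloor cj\rfloor)\in(0,1]$, so that $c-b_j=e_{j-1}-e_j$. Let the stages be $i,\dots,k$. Since $0\le\Lambda_j\le R$,
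$$\sum_{j=i}^k(c-b_j)\Lambda_j=e_{i-1}\Lambda_i+\sum_{j=i}^{k-1}e_j(\Lambda_{j+1}-\Lambda_j)-e_k\Lambda_k\le R(1+2\eta T).$$
Hoeffding's lemma states that $\ln\mathbb E e^{\eta\xi}\le\eta\,\mathbb E\xi+\eta^2/2$ when $|\xi|\le1$. Together with Claim 4.2 it gives $\sum_j\ln Z_j\le\eta(1+3\eta T)$.

Line 5 also gives
$$\eta\, r_j(g)/R\le\ln Z_j-\ln(1-\alpha)+\ln\pi_{j+1}(g)-\ln\pi_j(g).$$
Sum this over each stretch on which $g^{(j)}$ is constant. The weight of that concept ends the stretch at most 1. It starts at $1/|H|$ in the first stretch and at least $\alpha/|H|$ in the others. Adding the stretches proves the claim. ■

*Proposition 4.4:* Let $L=\ln|H|$. Run the URA with $\alpha=0$. At the start of each stage $2^i$, $i\ge0$, reset $\pi$ to uniform and set $\eta=\sqrt{L/2^i}$, keeping the labels. Then on every sequence
$$E\le\gamma\Delta+21R\sqrt{\gamma\Delta L}+441R^2L.$$

*Proof:* Fix $g$ and follow the quantity
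$$Q=E+B(g)-\gamma\Delta(g),$$
which starts at 0. A correct selection changes $Q$ by 0 or by $\varphi(d)-\gamma<0$. The revisions and the error of stage $j$ together change it by exactly $r_j(g)$. At the moment of the last error, $B(g)\ge0$ therefore gives
$$E\le\gamma\Delta(g)+\sum_{j=1}^Er_j(g).$$
Later iterations can only increase $\Delta(g)$.

By Claim 4.3, the run that starts at stage $2^i$ contributes at most $R(1+4\sqrt{2^iL})\le6R\sqrt{2^iL}$. Summing over $2^i\le E$ and choosing the best $g$ gives $E\le\gamma\Delta+21R\sqrt{EL}$. This implies $\sqrt E\le\sqrt{\gamma\Delta}+21R\sqrt L$, and substituting back proves the bound. ■

The learner needs neither $\Delta$ nor the number of iterations. For $c\ge2$ we have $\gamma\le3$ and $R\le9$. The lower order terms then have the same order as in unrestricted weighted voting.

### B. Consistency Analysis

*Proposition 4.5:* The URA is $c$-consistent, with or without resets.

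*Proof:* Labels change only in line 1, and each update starts at most one stage. For some $j$, the revisions in $k$ consecutive updates thus number at most
$$b_{j+1}+\dots+b_{j+k}=\lfloor c(j+k)\rfloor-\lfloor cj\rfloor\le\lceil ck\rceil.\qquad■$$

Propositions 4.4 and 4.5 show that the price is at most $\gamma$. This proves the upper bounds in Theorem 2.1.

### C. Adaptiveness Analysis

Suppose now that the concept drifts within $H$, changing at most $K$ times. Here $\Delta$ counts deviations from the concept in force. At each change, count the past encounters on which the old and new concepts disagree, and let $V$ be the total of these counts.

*Proposition 4.6:* For $0<\varepsilon\le1$, the URA with $\eta=\varepsilon/(10R)$, $\alpha=\eta^2$ and no resets satisfies
$$E\le(1+\varepsilon)\big(2\Delta+\varphi(M-1)(\Delta+V)\big)+O\!\left(\frac{(K+1)R^2}{\varepsilon}\ln\frac{|H|R}{\varepsilon}\right),$$
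where the implied constant is absolute.

*Proof:* Follow $Q$ as before, using the backlog against the concept in force. The changes of concept raise $Q$ by at most $\varphi(M-1)V$ in total.

Let $g^{(j)}$ be the concept in force at error $j$. In at most $K$ stages a different concept was in force during line 1. In each of these, using $\beta_j(g^{(j)})$ understates the change in $Q$ by at most $2R$. Hence
$$E\le\gamma\Delta+\varphi(M-1)V+2RK+\sum_{j=1}^Er_j(g^{(j)}).$$
Since $-\ln(1-\alpha)\le2\eta^2$, Claim 4.3 bounds the sum by
$$R+\varepsilon E/2+(R/\eta)(K+1)\ln(|H|/\alpha).$$
Rearrange and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ■

With $M=\infty$ the main term is $2\Delta+(\Delta+V)/(c-1)$. Consistency adds the same cost for a deviation as for a past encounter crossed by drift.

## V. Limits on All Consistent Learners

Fix any $c$-consistent learner in the sectioned hallway with $M\ge3$. The next claim shows how wrong labels force errors, which in turn become wrong labels.

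*Claim 5.1:* Suppose $N\ge1$ past encounters in sections above $k$ have label 1. Then the environment can force at least $(N-1)\varphi(k)$ further errors using only output 2. The mirror statement holds with the outputs and the order reversed.

*Proof:* In phase $i=1,\dots,k$, present new encounters in section $k+1-i$ with output 2, for as long as some past encounter in a higher section has label 1. By monotonicity each of them is an error. If a phase never ends, we are done.

Otherwise let $T_i$ be the total length of the first $i$ phases, with $T_0=0$. By the end of phase $i$, the learner has revised the $N$ original encounters and the $T_{i-1}$ encounters of the earlier phases. Thus
$$N+T_{i-1}\le\lceil cT_i\rceil\le cT_i+1.$$
Induction and (1) give $T_i\ge(N-1)\varphi(i)$. ■

*Proposition 5.2:* For every $N\ge1$ there is a sequence with $\Delta\le N$ and
$$E\ge2N+(N-1)\,\varphi(\lfloor M/2\rfloor-1).$$

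*Proof:* Let $k=\lfloor M/2\rfloor$, and let $N_1,N_2$ count the outputs 1 and 2 presented so far. At each iteration take new encounters $x$ in section $k$ and $z$ in section $k+1$, and let $h$ be the current rule.

- If $N_2<N$ and $h(x)=1$, present $x$ with output 2.
- Otherwise, if $N_1<N$ and $h(z)=2$, present $z$ with output 1.
- Otherwise stop.

Every presented encounter is an error. Monotonicity excludes $h(x)=2$ together with $h(z)=1$, so at the stop at least one count equals $N$.

If only $N_2=N$, then $h(z)=1$, so the $N$ encounters in section $k$ have label 1. The case where only $N_1=N$ is symmetric. If both counts equal $N$, then at least $N$ of the $2N$ encounters share a label. At least $k-1$ sections lie on each side of sections $k$ and $k+1$. By symmetry we may therefore assume that $N_2=N$ and that $N$ encounters have label 1.

Claim 5.1 now forces $(N-1)\varphi(k-1)$ more errors with no further deviation from the constant concept $g_0$. Finish with $N-N_1$ new encounters whose outputs contradict the selections. There are at most $N$ deviations from $g_0$, and the errors add up to the stated bound. ■

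*Proposition 5.3:* Suppose the learner makes at most $A_0$ errors on every sequence with $\Delta=0$. For every $N\ge1$ there is a sequence with $\Delta\le N+A_0$ and
$$E\ge(N-1)\,\varphi(M-2).$$
The same sequence has no deviations from a concept that changes once, with $V\le N+A_0$.

*Proof:* Present $N$ encounters in section $M-1$ with output 1. Then present encounters in section $M$ with output 1 for as long as the next one would be an error. The sequence so far agrees with $g_M$, so at most $A_0$ of these are presented.

The rule now equals 1 somewhere in section $M$, so the first $N$ encounters have label 1. Apply Claim 5.1 with $k=M-2$. The first statement follows by comparing with $g_0$. The second follows by changing from $g_M$ to $g_0$ just before the first output 2. ■

*Proof of the lower bounds in Theorem 2.1:* Part (b) follows from Propositions 5.2 and 5.3 by letting $N\to\infty$.

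For part (a), two monotone rules that disagree everywhere on a chain must be the constants 1 and 2 on it. Each strategy above can stop once its error count is reached, so it needs only a bounded number of encounters per section. For any $M$, an infinite chain contains $M$ successive blocks of any prescribed finite size. These blocks can serve as the sections, with the two concepts in the roles of $g_0$ and $g_M$.

Thus for every $k$ and $N$ the environment can force $E\ge2N+(N-1)\varphi(k)$ with $\Delta\le N$. If $c>1$, let $k$ and then $N$ tend to infinity to obtain $2+1/(c-1)$. If $c\le1$, then $\varphi(k)\to\infty$, and two deviations already permit arbitrarily many errors. ■

The same blocks carry Proposition 5.3 to the setting of part (a). For $c>1$, the coefficient $1/(c-1)$ of $V$ in Proposition 4.6 is therefore also optimal there.

## VI. Conclusions

One revision per iteration is a critical rate for deterministic learning of a boundary. At that rate the product of sections and deviations in the bound of [1] cannot be avoided. Below it the price grows exponentially with the number of sections. At any rate $c>1$, the URA attains the price $2+1/(c-1)$ or better on every partial order, and no learner does better in the continuous hallway.

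The exact price for a finite number of sections remains open within the bounds of Theorem 2.1(b). Randomized learners and more than two control laws are also natural next cases.
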